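\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\So}{S^\circ}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\title{Identifying dynamical systems with small generic bounded noise\\ from a single time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

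\begin{document}
\maketitle

\begin{abstract}
Take a diffeomorphism and an observable such that, on a compact trapping region, the delay map is an embedding and the derivative of the observable does not vanish. Perturb the dynamics by small non-degenerate noise with strongly convex bounded range. For a generic state-dependent noise density, we prove that one ergodic time series determines the transition kernel on the support of the stationary measure up to a diffeomorphism, among all systems obeying the same bounds. The series may be scalar and may carry independent, identically distributed measurement errors of unknown law. Genericity cannot be dropped in general, but it is not needed for the H\'enon map or the standard map with small uniform noise.
\end{abstract}

\section{Introduction}

By Takens' theorem \cite{takens,syc}, a generic deterministic system can be recovered, up to a change of coordinates, from successive values of one observable. For random systems the corresponding theorem \cite{stark} gives a different delay embedding for each realisation of the noise. An observer who does not know the noise cannot tell which embedding has produced a given delay vector.

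Gibson and Lamb \cite{gl} overcome this for iterated function systems with finitely many generators. There the delay vectors lie on finitely many submanifolds. Separating them reveals the driving sequence, and the system is learnt up to a noise-dependent change of coordinates. They present this as a first step towards learning wider classes of random systems.

In this paper we treat a continuum of generators, namely diffeomorphisms perturbed by bounded noise in all directions \cite{zh,klr,lrt}:
\begin{equation}\label{eq:rds}
x_{n+1}=f(x_n,\eps u_n),\qquad z_n=\psi(x_n),\qquad \zeta_n=z_n+e_n .
\end{equation}
The state $x_n$ lies in a manifold $M$. Given the past, $u_n$ is drawn from a density $\rho(x_n,\cdot)$ on a convex body $B$. The observable $\psi$ takes values in $\R^s$, the main case being $s=1$. The measurement errors $e_n$ are i.i.d.\ and independent of the states. Their law is arbitrary, and they may be zero. Only $(\zeta_n)$ is recorded. We write $K(x,\cdot)$ for the transition kernel of $(x_n)$ and run the chain in a stationary measure $\mu$ with support $S$. If $\mu$ is ergodic, almost every single time series determines the law of $(\zeta_n)$ by Birkhoff's theorem. The question is whether this law determines the system.

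For $s=1$ and the systems considered here, the delay vectors $(z_0,\dots,z_m)$ have a density for every $m$, so there are no submanifolds to separate. Reconstruction in the presence of noise is usually treated as an approximation \cite{cefg}. Moreover, even finite Markov chains are typically not determined by the law of a function of the state \cite{gilbert}. We show that small bounded noise nevertheless allows exact identification.

Our standing assumption, Hypothesis~\ref{hyp}, is a quantitative form of four conditions: the unperturbed delay map of length $l$ embeds a trapping region, $D\psi$ does not vanish there, the noise acts in all directions, and $B$ is strongly convex. A constant $\Lambda$ records the bounds.

\begin{theorem}\label{th:main}
For all $\Lambda,l,s$ there is $\eps_0>0$ with the following property. Let $\Sigma$ and $\Sigma'$ be stationary systems of the form \eqref{eq:rds} that satisfy Hypothesis~\ref{hyp} with these constants and have noise amplitudes $\eps,\eps'\le\eps_0$. Suppose that $\mu$ is ergodic and that one of the following holds.
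\begin{enumerate}[(a)]
\item The noise density of $\Sigma$ is generic: the function $V$ in \eqref{eq:rho} belongs to a certain residual subset of $C^\infty(M\times B)$, which does not depend on $\mu$ or $\Sigma'$.
\item $M$ is a closed manifold, $S=M$, and $\rho>0$ on $M\times B$.
\item $\Sigma$ is a H\'enon map with additive noise uniform on a disc, observed through its first coordinate.
\end{enumerate}
If $(\zeta_n)$ and $(\zeta'_n)$ have the same law, then there are $z_*\in\R^s$ and a $C^\infty$ diffeomorphism $h$, from a neighbourhood of $S'$ onto a neighbourhood of $S$, such that $h(S')=S$, $h_*\mu'=\mu$ and
\begin{equation}\label{eq:conj}
h_*K'(x,\cdot)=K(h(x),\cdot),\qquad \psi(h(x))=\psi'(x)+z_*\qquad(x\in S').
\end{equation}
Moreover $e'_0$ has the law of $e_0+z_*$.
\end{theorem}

No genericity is required of the competing model $\Sigma'$. Its manifold and dimension, its observable, and the dimension, shape, amplitude and density of its noise may all differ from those of $\Sigma$. The map $h$ does not depend on the noise. The conclusion concerns the kernel because different pairs $(f,\rho)$ with the same kernel cannot be distinguished even by observing the whole state. If (a)--(c) are omitted the theorem is false (Proposition~\ref{prop:counter}).

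We know of no earlier theorem that identifies a nonparametric class of nonlinear systems, with unobserved noise in all directions, from fewer observed coordinates than state variables. The result of \cite{bmy} on invariant measures in delay coordinates concerns deterministic systems, and \cite{ws} concerns models with finitely many parameters. Results for latent switching models such as \cite{bwl} impose injectivity conditions on the observation map. Gassiat, Le Corff and Leh\'ericy \cite{gll} remove measurement errors of unknown law. This recovers the law of $(z_n)$ and leaves the hidden state open. The recent stochastic embedding approaches \cite{garcia,ohkubo} work with laws of delay vectors, or with conditional moments, within one given model. Here that kind of separation of states is an auxiliary step (Lemma~\ref{lem:embed}), and the main task is to compare two different models.

The proof has three stages.
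\begin{itemize}
\item We show that certain words on the \emph{boundary} of the set of possible observations are produced by exactly one hidden trajectory, and that every state starts such a word (Section~\ref{sec:ext}).
\item We show that, in cases (a)--(c), conditional expectations of past observations given the present state approximate arbitrary functions of that state (Section~\ref{sec:complete}, and Section~\ref{sec:henon} for (c)).
\item We use the boundary words to read the pointwise order of these functions from the data, and construct $h$ from this order (Section~\ref{sec:conj}).
\end{itemize}
The boundary words obey a discrete Pontryagin principle, as does the boundary map of \cite{klr}. They play the part of synchronising words \cite{tc}, or of the separability condition in nonnegative matrix factorisation \cite{ds}. The use of positive cones for hidden Markov chains goes back to Heller \cite{heller}. The property in the second stage is a form of statistical completeness. Completeness is a common assumption in nonparametric identification \cite{hs}, and its genericity has been studied in other settings \cite{andrews}. Section~\ref{sec:examples} contains examples and Section~\ref{sec:concl} concludes.

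\section{Detection of states by extremal words}\label{sec:ext}

\subsection{Systems with bounded noise}

Smooth means $C^\infty$. A \emph{system} $\Sigma$ consists of the following data, together with a law for $e_0$.
\begin{itemize}
\item A complete connected Riemannian manifold $M$ without boundary, and a smooth $\psi:M\to\R^s$.
\item A smooth $f:M\times\mathbb D\to M$, where $\mathbb D$ is the closed unit ball of $\R^p$, $p\ge2$. Each $f_v=f(\cdot,v)$ is a diffeomorphism, with inverse $g_v$.
\item A compact convex $B\subset\mathbb D$ with smooth boundary and $0\in\inte B$, an amplitude $\eps\in(0,1]$, and a compact $X\subset M$ with $f_{\eps u}(X)\subset X$ for all $u\in B$.
\item A noise density
\begin{equation}\label{eq:rho}
\rho(x,u)=\kappa(u)e^{V(x,u)}\Big/\int_B\kappa(\tilde u)e^{V(x,\tilde u)}\,d\tilde u ,
\end{equation}
where $V\in C^\infty(M\times B)$ and $\kappa\in C^\infty(B)$ is positive on $\inte B$. The factor $\kappa$ may vanish on $\partial B$ to any order.
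\item A stationary probability measure $\mu$ on $X$.
\end{itemize}
We give $C^\infty(M\times B)$ its usual Fr\'echet topology.

\begin{hypothesis}\label{hyp}\hfill
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item The first and second covariant derivatives of $f$ and $\psi$, and the maps $(Df_v)^{-1}$, have norm at most $\Lambda$.
\item The delay map $\Phi=(\psi,\psi\circ f_0,\dots,\psi\circ f_0^{l-1})$ satisfies $|\Phi(x)-\Phi(y)|\ge\dist(x,y)/\Lambda$ and $|D\Phi(x)t|\ge|t|/\Lambda$ for $x,y\in X$ and $t\in T_xM$.
\item $\|D\psi(x)\|\ge1/\Lambda$ for $x\in X$.
\item $|\xi\,D_vf(x,0)|\ge|\xi|/\Lambda$ for $x\in X$ and all covectors $\xi$ at $f_0(x)$.
\item For every $\eta\in\R^p\setminus\{0\}$ there is $\nu(\eta)\in B$ such that $\eta\cdot(\nu(\eta)-u)\ge|\eta|\,|\nu(\eta)-u|^2/\Lambda$ for all $u\in B$.
\end{enumerate}
\end{hypothesis}

On a closed manifold of dimension $d$, (H1) holds for some $\Lambda$. So does (H2) for generic $(f_0,\psi)$ with $l=2d+1$, by Takens' theorem. Condition (H3) is generic when $s\ge2$. When $s=1$ it excludes critical points in $X$. A generic scalar $\psi$ has none on a given nowhere dense compact attractor, and hence none near it. Condition (H5) holds when $\partial B$ has positive curvature. For the unit ball, $\nu(\eta)=\eta/|\eta|$.

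\emph{From now on all systems satisfy Hypothesis~\ref{hyp} and have amplitude at most $\eps_0$.} The positive constants $c,C,r,\eps_0$ depend only on $\Lambda,l,s$, and we decrease $\eps_0$ finitely many times. By (H1), the lower bounds on derivatives in (H2)--(H4) persist, with a larger constant, on a neighbourhood of $X\times\{0\}$ of uniform size.

The point $\nu(\eta)$ is the unique maximiser of $\eta\cdot u$ on $B$. Adding the inequalities (H5) for two unit vectors shows that $\nu$ is Lipschitz on the unit sphere, hence on $\{|\eta|\ge c\}$. We use the following consequence repeatedly, also for several noise variables at once.
\begin{quote}
(FP) If $\eta(t,v)$ is $C$-Lipschitz and $|\eta|\ge c$, then $u\mapsto\nu(\eta(t,\eps u))$ is a contraction of $B$, and its fixed point is a uniformly Lipschitz function of the parameter $t$.
\end{quote}

Put $F(U)=f(U\times\eps B)$. If $U$ is open, then $F(U)$ is open and equals $f(U\times\eps\inte B)$, because $g_v$ is continuous in $v$. The Markov operator and its adjoint with respect to volume are
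\[
K\gamma(x)=\int_B\gamma(f_{\eps u}x)\rho(x,u)\,du,\qquad
L\varphi(y)=\int_B\varphi(g_{\eps u}y)\,\rho(g_{\eps u}y,u)\,J(y,u)\,du ,
\]
where $J(y,u)=|\det Dg_{\eps u}(y)|$. The next lemma is standard; compare \cite{zh}.

\begin{lemma}\label{lem:reg}
The operators $K$ and $L$ are bounded from $L^1(X)$ to $C(X)$. The measure $\mu$ has a continuous density on $M$, also written $\mu$. The open set $\So=\{\mu>0\}$ satisfies $F(\So)=\So$.
\end{lemma}

\begin{proof}
By (H4), the maps $u\mapsto f_{\eps u}x$ and $u\mapsto g_{\eps u}y$ are submersions wherever $x$, respectively $g_{\eps u}y$, is near $X$. By compactness they push Lebesgue measure on these parts of $B$ to measures with uniformly bounded densities. This gives bounds from $L^1$ to the supremum norm. Both operators preserve continuity, so approximation in $L^1$ shows that their values are continuous. Each $K(x,\cdot)$ is absolutely continuous, so $\mu$ is too, and $\mu=L\mu$ is continuous. Finally, $\{L\varphi>0\}=F(\{\varphi>0\})$ for continuous $\varphi\ge0$.
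\end{proof}

\subsection{Extremal words}

We observe two blocks of $l$ consecutive times, separated by one omitted time. The gap will be used to remove the measurement errors. Let $N=2l$ and $I=\{0,\dots,N\}\setminus\{l\}$. For $v=(v_1,\dots,v_N)$ put $x_0=x$ and $x_j=f(x_{j-1},v_j)$, and define
\[
\Psi(x,v)=(\psi(x_i))_{i\in I}\in\R^{2ls},\qquad Z(x)=\Psi(x,\eps B^N).
\]
Thus $Z(x)$ is the set of \emph{words} that can be observed from $x$. The law of $z_I=(z_i)_{i\in I}$ has support $Z(S)=\bigcup_{x\in S}Z(x)$. The map $\Psi(\cdot,\eps u)-\Psi(\cdot,0)$ is $C\eps$-Lipschitz, so (H2) gives
\begin{equation}\label{eq:bilip}
\dist(x,y)\le C\bigl(|\Psi(x,\eps\tilde u)-\Psi(y,\eps u)|+\eps|\tilde u-u|\bigr)\qquad(x,y\in X,\ u,\tilde u\in B^N).
\end{equation}

Let $\mathcal N(x,v)=\{\lambda\in\R^{2ls}:D_x(\lambda\cdot\Psi)(x,v)=0\}$. Write $P_j=\partial x_j/\partial x$ and
\[
A_{ij}=D\psi(x_i)P_iP_j^{-1}D_vf(x_{j-1},v_j):\R^p\to\R^s .
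\]
For $1\le j\le N$ define linear maps $\eta_j(x,v):\R^{2ls}\to\R^p$ by
\[
\eta_j\lambda=-\sum_{i<j}\lambda_iA_{ij}\quad(j\le l),\qquad
\eta_j\lambda=\sum_{i\ge j}\lambda_iA_{ij}\quad(j>l).
\]
Each $\eta_j$ involves only one of the two blocks of $\lambda$. If $\lambda\in\mathcal N(x,v)$, then $\sum_{i\in I}\lambda_iA_{ij}=0$, and the chain rule gives
\begin{equation}\label{eq:eta}
\eta_j(x,v)\lambda=D_{v_j}(\lambda\cdot\Psi)(x,v).
\end{equation}
The constant $c_0=c_0(\Lambda,l,s)>0$ below is fixed in the proof of Lemma~\ref{lem:exist}.

\begin{definition}[Extremal word]
A pair $(u,\lambda)\in B^N\times\R^{2ls}$ with $|\lambda|\le1$ is extremal at $y$ if $\lambda\in\mathcal N(y,\eps u)$ and, for every $j$,
\[
|\eta_j(y,\eps u)\lambda|\ge c_0,\qquad u_j=\nu\bigl(\eta_j(y,\eps u)\lambda\bigr).
\]
We then also call the word $w=\Psi(y,\eps u)$ and the corresponding trajectory extremal.
\end{definition}

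\begin{lemma}\label{lem:pin}
Let $(u,\lambda)$ be extremal at $y\in X$, with word $w$. If $\tilde w=\Psi(x,\eps\tilde u)$ with $(x,\tilde u)\in X\times B^N$, then
\begin{equation}\label{eq:pin}
\lambda\cdot(\tilde w-w)\le-c\,\eps|\tilde u-u|^2+C|\tilde w-w|^2 .
\end{equation}
In particular, $\tilde w=w$ implies $(x,\tilde u)=(y,u)$.
\end{lemma}

\begin{proof}
Expand $\lambda\cdot\Psi$ along a minimising geodesic from $(y,\eps u)$ to $(x,\eps\tilde u)$. The first-order term in $x$ vanishes. By \eqref{eq:eta} and (H5),
\[
\lambda\cdot(\tilde w-w)\le-\frac{c_0}{\Lambda}\,\eps|\tilde u-u|^2+C\bigl(\dist(x,y)^2+\eps^2|\tilde u-u|^2\bigr).
\]
Insert \eqref{eq:bilip} and absorb the terms of order $\eps^2$ in the first term. If $\tilde w=w$, then \eqref{eq:pin} gives $\tilde u=u$, and \eqref{eq:bilip} gives $x=y$.
\end{proof}

The gain from the curvature of $B$ has order $\eps$, while the loss from nonlinearity has order $\eps^2$. This is why the noise has to be small.

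We next construct extremal words for one system with a vector $\lambda$ that is also non-degenerate for a second system. Primes refer to $\Sigma'$.

\begin{lemma}\label{lem:exist}
Let $\Sigma,\Sigma'$ be systems, $y\in X$ and $y'_*\in X'$. On the closed ball of radius $r$ about $y'_*$ there is a $C$-Lipschitz map $y'\mapsto(u'(y'),\lambda(y'))$ such that $(u'(y'),\lambda(y'))$ is extremal for $\Sigma'$ at $y'$, and
\begin{equation}\label{eq:both}
|\eta_j(y,\eps u)\lambda(y')|\ge c_0\qquad\text{for all }u\in B^N\text{ and all }j.
\end{equation}
In particular, taking $\Sigma'=\Sigma$, every point of $X$ starts an extremal word.
\end{lemma}

\begin{proof}
We first show that each $\eta_j(y,0)$ has norm at least $c$ on $\mathcal N_*=\mathcal N'(y'_*,0)$. Apply (H2) for $\Sigma'$ at $y'_*$ and at its $(l+1)$-th iterate under $f'_0$. It shows that a unit vector prescribed in either block of $\lambda$ can be completed, in the other block, to an element of $\mathcal N_*$ of norm at most $C$.

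Write $y_j=f_0^j(y)$. For $j\le l$, prescribe the first block to be zero except for a unit vector $\ell\in\R^s$ at time $j-1$. Then
\[
\eta_j(y,0)\lambda=-\ell\,D\psi(y_{j-1})\,Df_0(y_{j-1})^{-1}D_vf(y_{j-1},0).
\]
For $j>l$, prescribe the second block to be zero except for $\ell$ at time $j$. Then $\eta_j(y,0)\lambda=\ell\,D\psi(y_j)D_vf(y_{j-1},0)$. In both cases (H1), (H3) and (H4) give norm at least $c$ for a suitable $\ell$. The same argument applies to $\eta'_j(y'_*,0)$.

We now have $2N$ linear maps of norm at least $c$ on a space of dimension at most $2ls$. The unit vectors on which one of them has norm less than $2c_0$ lie in a band $\{|\lambda\cdot\lambda_0|<2c_0/c\}$ with $|\lambda_0|=1$. Fix $c_0$ so small that $2N$ such bands cannot cover the sphere, and choose a unit vector $\lambda_*\in\mathcal N_*$ outside them.

Let $\Pi(y',v)$ be the orthogonal projection onto $\mathcal N'(y',v)$. It is $C$-Lipschitz on a neighbourhood of $(y'_*,0)$ of uniform size, because $D_x\Psi'$ is uniformly injective there. For small $r$ and $\eps_0$, the vectors $\eta'_j(y',\eps'u')\Pi(y',\eps'u')\lambda_*$ and $\eta_j(y,\eps u)\Pi(y',\eps'u')\lambda_*$ therefore have norm at least $c_0$. By (FP), the equations
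\[
u'_j=\nu'\bigl(\eta'_j(y',\eps'u')\,\Pi(y',\eps'u')\lambda_*\bigr),\qquad j=1,\dots,N,
\]
have a $C$-Lipschitz solution $u'(y')$. Put $\lambda(y')=\Pi(y',\eps'u'(y'))\lambda_*$.
\end{proof}

A \emph{bump at $w$} is a smooth $G\ge0$ on $\R^{2ls}$ with $G(w)>0$ and support in a small ball about $w$. Lemma~\ref{lem:pin} and compactness of $X\times B^N$ give the following localisation property.
\begin{quote}
(Loc) Let $w$ be extremal at $y\in X$. As the support of a bump $G$ shrinks to $w$, all trajectories from $X$ with $G(z_I)\ne0$ converge uniformly to the extremal trajectory. If $y\in S$, then $\E G(z_I)>0$.
\end{quote}

Not every state need \emph{end} an extremal trajectory that stays in $S$. Let $U_0\subset\So$ be the interior of the set of end points $x_N$ of extremal trajectories starting in $\So$.

\begin{lemma}\label{lem:end}
The set $U_0$ is not empty. If $\So=M$, then $U_0=M$.
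\end{lemma}

\begin{proof}
Take the family $u(x)$ of Lemma~\ref{lem:exist} on the $r$-ball about $x_*\in\So$. The trajectory from $x$ ends at $t$ if and only if $x$ is a fixed point of
\[
x\mapsto g_{\eps u_1(x)}\circ\dots\circ g_{\eps u_N(x)}(t).
\]
This map is $C\eps$-Lipschitz. So the end point is a continuous injective function of $x$, and $U_0\neq\emptyset$ by invariance of domain. For $t=f_0^N(x_*)$ the map sends the closed $r$-ball into itself and has a fixed point. This proves the second claim.
\end{proof}

\subsection{Smooth coordinates and measurement errors}

For continuous $G$ on $\R^{2ls}$ define
\[
b_G(x)=\E[G(z_I)\mid x_0=x]=\int_{B^N}G(\Psi(x,\eps u))R(x,u)\,du,\qquad R=\prod_{j=1}^N\rho(x_{j-1},u_j).
\]
This function is continuous on $M$, and smooth if $G$ is smooth.

\begin{lemma}\label{lem:embed}
There are smooth $G_1,\dots,G_m$ such that $(b_{G_1},\dots,b_{G_m})$ embeds a neighbourhood of $X$ in $\R^m$.
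\end{lemma}

\begin{proof}
Let $x\in X$ and $0\ne t\in T_xM$, and put $\lambda=D_x\Psi(x,0)t$. Then $\lambda\cdot D_x\Psi(x,\eps u)t>0$ for all $u\in B^N$. For $G(w)=e^{\tau\lambda\cdot w}$,
\[
Db_G(x)t=\int G(\Psi)\,\bigl(\tau\lambda\cdot D_x\Psi\,t+D_x(\log R)\,t\bigr)R\,du .
\]
By \eqref{eq:rho}, $D_x\log R$ is bounded on $(\inte B)^N$, so the integral is positive for large $\tau$. By compactness, finitely many $b_G$ give an immersion at every point of $X$, and so separate all sufficiently close pairs. For any distinct $x,y\in X$, a small bump at an extremal word of $y$ has $b_G(y)>0=b_G(x)$. Finitely many of these separate the remaining pairs. An injective immersion on a compact set embeds a neighbourhood of it.
\end{proof}

The next argument uses the method of \cite{gll}. Extremal words supply the dependence condition that the method needs.

\begin{proposition}\label{prop:errors}
If $(\zeta_n)$ and $(\zeta'_n)$ have the same law, then for some $z_*\in\R^s$ the processes $(z_n)$ and $(z'_n+z_*)$ have the same law, and $e'_0$ has the law of $e_0+z_*$.
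\end{proposition}

\begin{proof}
Let $\phi_m$ be the characteristic function of $(z_0,\dots,z_m)$. It is entire of exponential type. The characteristic functions of the errors do not vanish near $0$. Eliminating them there, and continuing analytically, gives
\begin{equation}\label{eq:char}
\phi_m(t_0,\dots,t_m)\prod_{j=0}^m\phi'_0(t_j)=\phi'_m(t_0,\dots,t_m)\prod_{j=0}^m\phi_0(t_j)\qquad(t_j\in\mathbb C^s).
\end{equation}
Fix $t_*\in\mathbb C^s$ and an extremal trajectory $(y'_j)$ starting in $S'$. By (Loc), for shrinking bumps $G$ at its word,
\[
\E\bigl[e^{it_*\cdot z'_l}G(z'_I)\bigr]\big/\E G(z'_I)\longrightarrow e^{it_*\cdot\psi'(y'_l)}\ne0 .
\]
So $\phi'_N$ with $t_l=t_*$ is the Fourier transform of a nonzero measure in the other variables. We can therefore fix $(t_j)_{j\ne l}$ so that neither this function nor any $\phi_0(t_j)$ vanishes. Then \eqref{eq:char} shows that $\phi_0/\phi'_0$ is holomorphic near $t_*$. By symmetry so is its reciprocal.

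Hence $\phi_0=e^P\phi'_0$ with $P$ entire and $P(0)=0$. By Hadamard's factorisation theorem, two entire functions of one variable of order at most one with the same zeros have a ratio $e^{\alpha+\beta t}$. So $P$ is linear on every complex line through $0$, and hence linear. Differentiating at $0$ gives $P(t)=iz_*\cdot t$ with $z_*=\E z_0-\E z'_0$. The first claim now follows from \eqref{eq:char}. The second follows because $\phi_0\neq0$ on a dense subset of $\R^s$.
\end{proof}

\section{Completeness of the past}\label{sec:complete}

A \emph{past function} is a continuous function $H$ of $(z_{-m},\dots,z_0)$ for some $m$. We write $H^-$ for the same function evaluated one step earlier, and
\[
a_H(y)=\E[H\mid x_0=y]\qquad(y\in\So).
\]
The product $\mu a_H$ is given by the formula for $L^m\mu$ with the factor $H$ inserted. So $a_H$ is bounded and continuous on $\So$. By the Markov property,
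\begin{equation}\label{eq:markov}
\E[H\,G(z_I)]=\int a_Hb_G\,d\mu,\qquad \mu a_{H^-}=L(\mu a_H).
\end{equation}

\begin{definition}[Complete system]
A system is complete if every function in $C_c(\So)$ is a uniform limit on $\So$ of functions $a_H$.
\end{definition}

\begin{theorem}\label{th:complete}\hfill
\begin{enumerate}[(a)]
\item Fix $M,\psi,f,B,\eps,X,\kappa$. For $V$ in a residual subset of $C^\infty(M\times B)$, the system is complete for every ergodic stationary measure.
\item If $M$ is closed, $S=M$ and $\rho>0$ on $M\times B$, then the system is complete.
\end{enumerate}
\end{theorem}

We first give a criterion, and then prove the two parts.

\subsection{A criterion}

All measures in this section may be signed. For a Radon measure $\sigma$ on $\So$ and $\chi\in C(\R^s)$, define a Radon measure $K_\chi\sigma$ by
\[
\int\varphi\,d(K_\chi\sigma)=\int\chi(\psi)\,L\varphi\,d\sigma\qquad(\varphi\in C_c(\So)).
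\]
This makes sense because $L$ preserves $C_c(\So)$. By Lemma~\ref{lem:reg}, $K_\chi\sigma$ has a locally bounded density. If $\sigma$ has a locally bounded density $\gamma$, then $K_\chi\sigma$ has the continuous density $K(\chi(\psi)\gamma)$.

For open $U\subset\So$, consider all $\sigma$ such that $K_\chi\sigma=0$ on $U$ for every $\chi$. Let $W(U)$ be the largest open subset of $\So$ on which all these $\sigma$ vanish.

\begin{lemma}\label{lem:crit}
Suppose that $W(\So)=\So$, and that every open $U$ with $U_0\subset U\subset\So$ and $W(U)\subset U$ is dense in $\So$. Then the system is complete.
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the space of those functions $\mu a_H$ that have compact support in $\So$, and let $\mathcal R^\perp$ be its annihilator among Radon measures. The space $\mathcal R$ is invariant under $L$ and under multiplication by $\chi(\psi)$. So every $K_\chi$ preserves $\mathcal R^\perp$.

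Let $U$ be the largest open set on which all continuous densities in $\mathcal R^\perp$ vanish. The operators $K_\chi$ preserve continuity, so $W(U)\subset U$. Let $y\in U_0$, and let $H$ be a bump at an extremal word that starts in $\So$ and ends at $y$, shifted to end at time $0$. By (Loc), $\mu a_H$ is nonnegative, has positive integral, and has support shrinking to $y$. Hence every continuous density in $\mathcal R^\perp$ vanishes at $y$. Thus $U_0\subset U$, the set $U$ is dense, and all continuous densities in $\mathcal R^\perp$ are zero.

For any $\sigma\in\mathcal R^\perp$ it follows that $K_{\tilde\chi}K_\chi\sigma=0$ for all $\chi,\tilde\chi$. Using $W(\So)=\So$ twice gives $\sigma=0$. Finally, if a finite measure $\sigma_0$ on $\So$ annihilates all compactly supported $a_H$, then $\sigma_0/\mu\in\mathcal R^\perp$, so $\sigma_0=0$. By the Hahn--Banach theorem these $a_H$ are dense in $C_0(\So)$.
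\end{proof}

\subsection{Proof of Theorem \ref{th:complete}(a)}

We write $L_V$ to show the dependence on $V$. For open $U\subset\inte X$, let $\mathcal E_V(U)$ be the uniformly closed linear span of the functions $\chi(\psi)L_V\varphi$ with $\varphi\in C_c(U)$ and $\chi\in C(\R^s)$. We claim that, for a residual set of $V$,
\begin{equation}\label{eq:spread}
C_c(F(U))\subset\mathcal E_V(U)\quad\text{for all $U$ in a countable base of }\inte X .
\end{equation}

This suffices. If $\overline U\subset\So$, all elements of $\mathcal E_V(U)$ are supported in the compact set $F(\overline U)\subset\So$, so \eqref{eq:spread} gives $F(U)\subset W(U)$. Taking unions, this holds for every open $U\subset\So$. In particular $W(\So)=\So$. A nonempty open $U$ with $W(U)\subset U$ satisfies $F(U)\subset U$ and $\mu(U)>0$. By ergodicity it has full measure, so it is dense. Lemmas~\ref{lem:end} and~\ref{lem:crit} then apply.

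To prove the claim, fix $U$ and $y_0\in F(U)$. We find a neighbourhood $O$ of $y_0$, independent of $V$, such that
\begin{equation}\label{eq:open}
\{V:\dist(\gamma,\mathcal E_V(U))<\delta\}
\end{equation}
is dense for every $\gamma\in C_c^\infty(O)$ and $\delta>0$. These sets are open, because each $\chi(\psi)L_V\varphi$ depends continuously on $V$. Countably many choices of $U,O,\gamma,\delta$ and a partition of unity then give \eqref{eq:spread}.

\emph{Step 1: a phase without stationary points.} The set of $x\in U$ with $y_0\in f(x,\eps\inte B)$ is open and nonempty. By (H1) and (H3), it contains a short unit-speed geodesic $x(t)$ along which $\frac d{dt}\,\ell\cdot\psi(f_0x(t))\ge c$ for some unit $\ell\in\R^s$. Let $\xi(t)$ be a parallel unit covector along it, and put
\[
\eta(t,v)=\xi(t)\,(D_xf)^{-1}D_vf\,(x(t),v).
\]
Then $|\eta|\ge c$. By (FP), the equations $u=\nu(\pm\eta(t,\eps u))$ have unique solutions $u_\pm(t)$, and these are $C$-Lipschitz. So both functions $\ell\cdot\psi(f(x(t),\eps u_\pm(t)))$ are strictly increasing. Fix $t$ at which neither equals $\ell\cdot\psi(y_0)$. Put $x_0=x(t)$, and choose a smooth $q:M\to\R$ with $dq(x_0)=\xi(t)$.

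For fixed $y$ consider the phase $u\mapsto q(g_{\eps u}y)$. At points where $g_{\eps u}y=x_0$, its gradient is $-\eps\eta(t,\eps u)\ne0$. This gradient is normal to $\partial B$ only at $u=u_\pm(t)$, and there $\psi(y)\ne\psi(y_0)$. By compactness we can choose $0\le\theta\in C_c^\infty(U)$ with $\theta(x_0)>0$, and $\chi\in C_c^\infty(\R^s)$ equal to $1$ near $\psi(y_0)$, with the following property. Whenever $g_{\eps u}y\in\supp\theta$ and $\psi(y)\in\supp\chi$, neither the phase nor its restriction to $\partial B$ is stationary.

On this compact set of pairs $(y,u)$, a partition of unity gives a smooth vector field in the variable $u$, tangent to $\partial B$, along which the phase has derivative one. Integration by parts along it produces no boundary terms. Hence, for every smooth $A$ and every $k$,
\begin{equation}\label{eq:nonstat}
\sup_y\Bigl|\chi(\psi(y))\int_B\theta(g_{\eps u}y)\,A(y,u)\,e^{i\tau q(g_{\eps u}y)}\,du\Bigr|=O(\tau^{-k})\qquad(\tau\to\infty).
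\end{equation}

After shrinking the supports of $\theta$ and $\chi$, we can also choose a nonzero $\omega\ge0$ in $C_c^\infty(\inte B)$, supported near $u_+(t)$, such that
\begin{equation}\label{eq:omega}
\theta(x)\,\omega(u)\,\chi(\psi(f_{\eps u}x))\equiv0 .
\end{equation}
Put $O=F(\{\theta>0\})\cap\inte\{\chi\circ\psi=1\}$. None of these choices involves $V$.

\emph{Step 2: the perturbation.} Fix $V$, with density $\rho$, and fix $\gamma\in C_c^\infty(O)$ and $k\ge1$. The function $L_V\theta$ is smooth and positive on $O$, so $\tilde\gamma=\gamma/L_V\theta$ is smooth. Define
\[
Q(x,u)=\tilde\gamma(f_{\eps u}x)-m(x)\,\omega(u),
\]
with $m(x)$ chosen so that $\int_BQ\rho\,du=0$. Then $Q$ is smooth and has compact support. For large $\tau$, the function
\[
V_\tau=V+\log\bigl(1+\tau^{-k}Q\cos\tau q\bigr)
\]
defines the density $\rho\,(1+\tau^{-k}Q\cos\tau q)$, and $V_\tau\to V$ in $C^{k-1}$. With $x=g_{\eps u}y$ we have
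\begin{multline*}
\chi(\psi)\,L_{V_\tau}\bigl(2\tau^k\theta\cos\tau q\bigr)
=2\tau^k\chi(\psi)\,L_V(\theta\cos\tau q)\\
+\chi(\psi)\int_B\theta(x)\bigl(1+\cos2\tau q(x)\bigr)Q(x,u)\rho(x,u)J\,du .
\end{multline*}
By \eqref{eq:nonstat}, both oscillating terms tend to zero uniformly. By \eqref{eq:omega}, the remaining term equals $\chi(\psi)\tilde\gamma L_V\theta=\gamma$. So $V_\tau$ belongs to \eqref{eq:open} for large $\tau$. Since $k$ is arbitrary, \eqref{eq:open} is dense. \qed

\subsection{Proof of Theorem \ref{th:complete}(b)}

Every point has a nonempty open set of predecessors, and this set meets the dense set $\So$. Hence $\So=M$, and $U_0=M$ by Lemma~\ref{lem:end}. It remains to show that $W(M)=M$.

Fix $y_0\in M$ and a unit $\ell\in\R^s$ such that $\psi_\ell=\ell\cdot\psi$ has $|d\psi_\ell(y_0)|\ge1/\Lambda$. For $x$ within distance $r$ of $g_0(y_0)$ put
\[
q(x)=\max_{u\in B}\psi_\ell(f(x,\eps u)).
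\]
A maximiser solves $u=\nu(D_v(\psi_\ell\circ f)(x,\eps u))$. By (FP) it is unique; call it $u(x)$. By (H5) the boundary $\partial B$ has positive curvature, so $\nu$ is smooth, and $u(x)$ is smooth with $\|Du\|\le C$. Also $dq(x)=D_x(\psi_\ell\circ f)(x,\eps u(x))$, so $|dq|\ge c$ and $\|\nabla dq\|\le C$.

The map $Y(x)=f(x,\eps u(x))$ is a local diffeomorphism. It sends the fixed point of the contraction $x\mapsto g_{\eps u(x)}y_0$ to $y_0$. Let $O$ be a neighbourhood of this point on which $Y$ is a diffeomorphism. For $\theta\in C_c^\infty(O)$ consider
\[
I_\tau(y)=e^{\tau\psi_\ell(y)}L(\theta e^{-\tau q})(y)=\int_B\theta(x)\rho(x,u)J\,e^{-\tau(q(x)-\psi_\ell(y))}\,du,\qquad x=g_{\eps u}y .
\]
The phase $q(x)-\psi_\ell(y)$ is nonnegative and vanishes exactly when $u=u(x)$. For each $y\in Y(O)$ this happens at one point $u\in\partial B$ with $x\in O$, and for other $y$ it does not happen. At that point the gradient in $u$ is an inward normal of length at least $c\eps$, while the Hessian has norm at most $C\eps^2$. By (H5), the restriction of the phase to $\partial B$ has a non-degenerate minimum there.

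Laplace's method at a boundary minimum, with $y$ as a parameter, now gives
\[
\tau^{(p+1)/2}I_\tau\longrightarrow A\cdot(\theta\circ Y^{-1})\qquad\text{uniformly on }M.
\]
Here $A$ is continuous on $Y(O)$ and does not depend on $\theta$. It is positive because $\rho>0$ on $M\times\partial B$. If $K_\chi\sigma=0$ for all $\chi$, then $\sigma$ annihilates every $I_\tau$, and so vanishes on $Y(O)$. Thus $y_0\in W(M)$. \qed

\section{Identifying the hidden system}\label{sec:conj}

\subsection{Construction of the conjugacy}

\begin{theorem}\label{th:rigid}
Let $\Sigma$ be a complete system and let $\Sigma'$ be any system, both satisfying Hypothesis~\ref{hyp} with amplitude at most $\eps_0$. If $(z_n)$ and $(z'_n)$ have the same law, then there is a diffeomorphism $h$ as in Theorem~\ref{th:main}, with $z_*=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the data determine the order.} For every past function $H$,
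\[
a_H\ge0\text{ on }\So\quad\Longleftrightarrow\quad\E[H\,G(z_I)]\ge0\text{ for all continuous }G\ge0 .
\]
The forward implication follows from \eqref{eq:markov}. For the converse take shrinking bumps $G$ at an extremal word of $y\in\So$. By (Loc), $\E[HG]/\E G\to a_H(y)$.

The same equivalence holds for $\Sigma'$, and the right-hand side depends only on the observed law. Therefore $Ta_H=a'_H$ is a well-defined positive linear map with $T1=1$. It is a contraction for the supremum norm. So it extends to a positive map from the uniform closure $\mathcal A$ of the functions $a_H$ to the bounded continuous functions on $S'^\circ$. By \eqref{eq:markov},
\begin{equation}\label{eq:T}
\int a\,b_G\,d\mu=\int(Ta)\,b'_G\,d\mu'\qquad(a\in\mathcal A).
\end{equation}

By completeness $C_c(\So)\subset\mathcal A$. Hence for each $y'\in S'^\circ$ there is a positive measure $\beta_{y'}$ on $\So$, of mass at most one, with $T\varphi(y')=\int\varphi\,d\beta_{y'}$ for $\varphi\in C_c(\So)$. Take $0\le\varphi_k\uparrow1$ in $C_c(\So)$ and $G=1$ in \eqref{eq:T}. This shows that the Borel set $Y'=\{y':\beta_{y'}(\So)=1\}$ has full $\mu'$-measure. Moreover
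\begin{equation}\label{eq:beta}
Ta(y')=\int a\,d\beta_{y'}\qquad(a\in\mathcal A,\ y'\in Y').
\end{equation}
Indeed, for $a\ge0$ the inequality $Ta\ge T(a\varphi_k)$ gives one direction, and the same inequality for $\sup a-a$ gives the other.

\emph{Step 2: if $y'\in Y'$ and $y\in\So$ lies in the support of $\beta_{y'}$, then $Z'(y')\subset Z(y)$.} Suppose that $w\in Z'(y')\setminus Z(y)$. A small bump $G$ at $w$ has $b'_G(y')>0$ and $b_G=0$ on a neighbourhood of $y$. Choose $0\le\varphi\in C_c(\So)$ supported in that neighbourhood, with $\varphi(y)>0$. For $a=\varphi$, the left side of \eqref{eq:T} is zero. On the right, the integrand is continuous, nonnegative and positive at $y'\in S'^\circ$. This is a contradiction.

\emph{Step 3: each $\beta_{y'}$ with $y'\in Y'$ is a point mass.} Let $y'_1\in Y'$ and let $y\in\So$ lie in the support of $\beta_{y'_1}$. Apply Lemma~\ref{lem:exist} to $y$ and $y'_*=y'_1$, and put $w(y')=\Psi'(y',\eps'u'(y'))$. We claim:
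\begin{quote}
$(\ast)$ If $y'\in X'$ is within distance $r$ of $y'_1$, and $w(y')=\Psi(y,\eps u)$ with $u\in B^N$, then $(u,\lambda(y'))$ is extremal for $\Sigma$ at $y$.
\end{quote}
Write $w=w(y')$ and $\lambda=\lambda(y')$. The observed laws agree, so $Z(S)=Z'(S')$. Inequality \eqref{eq:pin} for $\Sigma'$ therefore gives
\[
\lambda\cdot(\Psi(x,\eps\tilde u)-w)\le C\,|\Psi(x,\eps\tilde u)-w|^2\qquad(x\in S,\ \tilde u\in B^N).
\]
The right side vanishes to second order at $(y,u)$, and $y$ is interior to $S$. Varying $x$ gives $\lambda\in\mathcal N(y,\eps u)$. Varying $\tilde u_j$ along segments in $B$ and using \eqref{eq:eta} shows that $u_j$ maximises the linear form $\eta_j(y,\eps u)\lambda$ on $B$. By \eqref{eq:both} this form has norm at least $c_0$. This proves $(\ast)$.

By Step 2, $w(y'_1)\in Z(y)$, so by $(\ast)$ this word is extremal for $\Sigma$ at $y$. Any other point $\tilde y\in\So$ in the support of $\beta_{y'_1}$ also has $w(y'_1)\in Z(\tilde y)$, and Lemma~\ref{lem:pin} forces $\tilde y=y$. Thus $\beta_{y'}=\delta_{h(y')}$ for a map $h:Y'\to\So$. By \eqref{eq:beta},
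\begin{equation}\label{eq:ah}
Ta=a\circ h\quad\text{on }Y'\qquad(a\in\mathcal A).
\end{equation}
In particular $h$ is continuous, and \eqref{eq:T} with $G=1$ gives $h_*\mu'=\mu$.

\emph{Step 4: $h$ is injective.} Suppose that $h(y'_1)=h(y'_2)=y$, and put $\delta=\dist(y'_1,y'_2)$. By Step 2, both words $\Psi'(y'_i,0)$ lie in $Z(y)$, which has diameter at most $C\eps$. So $\delta\le C\eps<r$ by (H2). Let $w_i,\lambda_i,u'_i$ be the values at $y'_i$ of the family in Step 3. Then $|\lambda_1-\lambda_2|+|u'_1-u'_2|\le C\delta$.

By Step 2 and $(\ast)$, $w_i=\Psi(y,\eps u^{(i)})$, where both pairs $(u^{(i)},\lambda_i)$ are extremal at the same point $y$. Their fixed point equations give
\[
|u^{(1)}-u^{(2)}|\le C\bigl(\eps|u^{(1)}-u^{(2)}|+|\lambda_1-\lambda_2|\bigr).
\]
Hence $|u^{(1)}-u^{(2)}|\le C\delta$ and $|w_1-w_2|\le C\eps\delta$. Now \eqref{eq:bilip} for $\Sigma'$ gives $\delta\le C(\eps+\eps')\delta$, so $\delta=0$.

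\emph{Step 5: smoothness.} By \eqref{eq:T} and \eqref{eq:ah}, the map $h$ pushes the signed measure $(b_G\circ h-b'_G)\mu'$ to zero. An injective Borel map between standard Borel spaces is a Borel isomorphism onto its image. So $b'_G=b_G\circ h$ almost everywhere, for each $G$.

Choose one finite list of functions $G$ that serves both systems in Lemma~\ref{lem:embed}, and let $\iota,\iota'$ be the two embeddings. Then $\iota'=\iota\circ h$ almost everywhere. Hence $\iota'_*\mu'=\iota_*\mu$ and $\iota'(S')=\iota(S)$. After a change on a null set, $h$ is the homeomorphism $\iota^{-1}\circ\iota':S'\to S$.

Tubular neighbourhoods give smooth extensions of $h$ and $h^{-1}$. Their derivatives are mutually inverse on the interiors of $S'$ and $S$, which are dense, and so at all points of $S'$ and $S$. Thus $h$ is injective and a local diffeomorphism on the compact set $S'$. It is therefore a diffeomorphism on a neighbourhood of $S'$. Taking for $G$ the components of $z_0$ gives $\psi\circ h=\psi'$ on $S'$.

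\emph{Step 6: the kernels.} Let $H$ be a past function and $\varphi\in C(S)$. By \eqref{eq:markov} and \eqref{eq:ah},
\[
\E[a_H(x_{-1})\varphi(x_0)]=\int a_{H^-}\,\varphi\,d\mu=\int a'_{H^-}\,(\varphi\circ h)\,d\mu'=\E[a_H(hx'_{-1})\varphi(hx'_0)] .
\]
By completeness, $(x_{-1},x_0)$ and $(hx'_{-1},hx'_0)$ have the same law. So $(K\varphi)\circ h=K'(\varphi\circ h)$ almost everywhere. Both sides are continuous, so they agree on all of $S'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition~\ref{prop:errors}, the error-free observations have the same law once $\psi'$ is replaced by $\psi'+z_*$. This replacement does not affect Hypothesis~\ref{hyp}. The system $\Sigma$ is complete by Theorem~\ref{th:complete} in cases (a) and (b), and by Proposition~\ref{prop:henon} below in case (c). Theorem~\ref{th:rigid} gives $h$.
\end{proof}

\begin{remark}\label{rem:window}
In case (b), the law of $4l+4$ consecutive observations suffices. Since $U_0=M$, the proof of Lemma~\ref{lem:crit} needs only past functions of $(z_{-N-2},\dots,z_0)$. Step 6 needs one more past value, and the functions $G$ involve times up to $N$.
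\end{remark}

\subsection{Fitting hidden variable models}

Since the competitor need not be generic, Theorem~\ref{th:main} also justifies fitting a hidden variable model to the statistics of the data. Consider a family of systems in which $(M,B,X)$ ranges over a finite list and $(f,\psi,\eps,\kappa,V,\text{law of }e_0)$ ranges over a compact set, for the smooth and weak topologies. Let $\mathcal M$ consist of these systems with all their stationary measures. Then $\mathcal M$ is compact, and the law of $(\zeta_n)$ depends continuously on the model.

Fix continuous functions $\Gamma_1,\Gamma_2,\dots$, each bounded by $1$ and depending on finitely many observations, whose expectations determine the law. Let $\widehat\Gamma_{k,n}$ be the time average of $\Gamma_k$ over the first $n$ observations, or $0$ if there are too few.

\begin{corollary}
Let all members of $\mathcal M$ satisfy Hypothesis~\ref{hyp} with amplitude at most $\eps_0$. Suppose that the data come from one trajectory of an ergodic $\Sigma\in\mathcal M$ satisfying (a), (b) or (c). Let $\Sigma_n$ minimise $\sum_k2^{-k}|\E_{\Sigma'}\Gamma_k-\widehat\Gamma_{k,n}|$ over $\Sigma'\in\mathcal M$. Then, almost surely, every accumulation point of $(\Sigma_n)$ is conjugate to $\Sigma$ in the sense of \eqref{eq:conj}.
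\end{corollary}

\begin{proof}
By Birkhoff's theorem the criterion at $\Sigma$ tends to zero, and hence so does its minimum. Every accumulation point therefore has the same observed law as $\Sigma$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Volume-preserving maps}

Suppose that $M$ is closed and $f_0$ preserves volume. By (H4), $f_0(S)\subset\inte S$. The open set $\inte S\setminus f_0(S)$ has volume zero, so it is empty. Hence $f_0(S)$ is open and closed, and $S=M$. Case (b) therefore applies to every noise density that is positive on $M\times B$.

For instance, take the standard map of the torus with additive noise on a disc,
\[
f((\vartheta,y),v)=(\vartheta+y+k\sin\vartheta+v_1,\ y+k\sin\vartheta+v_2),
\]
and observe only the angle, through $\psi=(\cos\vartheta,\sin\vartheta)$. Hypothesis~\ref{hyp} holds with $l=2$ for every $k$. By Remark~\ref{rem:window}, for small $\eps$ the law of twelve consecutive observations determines the kernel up to a diffeomorphism within our class.

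\subsection{The H\'enon map with uniform noise}\label{sec:henon}

Consider the H\'enon map with additive bounded noise \cite{lrt},
\[
f((x,y),v)=(1-ax^2+y,\ bx)+v,\qquad\psi(x,y)=x,\qquad b\ne0 ,
\]
and let $u_n$ be uniform on the unit disc. Let $X$ be compact with $f_0(X)\subset\inte X$. Such a set exists for $a=1.4$ and $b=0.3$ \cite{henon}. After the quadratic term is cut off far from $X$, Hypothesis~\ref{hyp} holds with $l=2$.

\begin{proposition}\label{prop:henon}
For small $\eps$, this system is complete for every ergodic stationary measure on $X$.
\end{proposition}

\begin{proof}
For open $U\subset\So$, let $F^\partial(U)$ be the union of the circles of radius $\eps$ with centre in $f_0(U)$. This set is open. We first show that $F^\partial(U)\subset W(U)$.

Let $Q\in F^\partial(U)$. The possible centres contain an arc, so we can choose a centre $o_*$ with $Q-o_*$ neither horizontal nor vertical. Let $o=(o_1,o_2)$ be near $o_*$ and $x$ near $\psi(Q)$. The vertical line at $x$ meets the disc about $o$ in a chord with end points
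\[
\alpha,\beta=o_2\mp\sqrt{\eps^2-(x-o_1)^2},
\]
and $o\mapsto(\alpha,\beta)$ is a local diffeomorphism. Suppose that $K_\chi\sigma=0$ on $U$ for all $\chi$. Then $\sigma$ annihilates
\[
(x,y)\mapsto\int\Theta(x,o)\,\mathbf 1\{\alpha<y<\beta\}\,do
\]
for every continuous $\Theta$ supported near $(\psi(Q),o_*)$. For products of a function of $x$ and a function of $o$ this is the assumption, and sums of products are dense.

Say $Q$ is the upper end of its chord; the other case is symmetric. Choose $\Theta\,do=\chi(x)\varphi_1(\alpha)\varphi_2'(\beta)\,d\alpha\,d\beta$. Here $\varphi_1$ and $\varphi_2$ are smooth, supported near the lower and upper ends respectively, and $\int\varphi_1=1$. The displayed function is then $-\chi(x)\varphi_2(y)$. So $\sigma=0$ near $Q$, as claimed.

Next, suppose that an open set $U$ is a union of circles, or of closed discs, of radius $\eps$. We claim that $F(U)=F^\partial(U)$. The map $f_0$ sends the ends of a vertical diameter to points at distance $2\eps$. So the image of each circle or disc is connected and lies in no open disc of radius $\eps$. If $Q\in F(U)$, one of these images meets the open $\eps$-disc about $Q$. It must then also meet the boundary of that disc, and so $Q\in F^\partial(U)$.

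The set $\So=F(\So)$ is a union of such discs, so $W(\So)\supset F^\partial(\So)=\So$. Now let $U$ be nonempty and open with $W(U)\subset U$, and put $U_1=F^\partial(U)\subset U$. Then
\[
F(U_1)=F^\partial(U_1)\subset F^\partial(U)=U_1 .
\]
By ergodicity $U_1$ is dense in $\So$, and Lemma~\ref{lem:crit} applies.
\end{proof}

\subsection{A system that cannot be identified}

\begin{proposition}\label{prop:counter}
In every dimension $d\ge2$ there are $\Lambda$ and $l$ such that, for every small $\eps$, two ergodic systems with $s=1$ satisfy Hypothesis~\ref{hyp} and have the same observed law, but have kernels that no homeomorphism conjugates.
\end{proposition}

\begin{proof}
Let $f(x,v)=Ax+v$ on $\R^d$, with $A$ invertible and $\|A\|\le1/8$. Choose $A$ and a linear form $\psi$ so that $\psi,\psi A,\dots,\psi A^{d-1}$ are independent. Let $\rho$ be uniform on the unit ball, and let $X$ be the closed ball of radius $2\eps$. The open ball $\Delta$ of radius $\eps/2$ lies in $F(x)$ for every $x\in X$. Hence $L\varphi$ is constant on $\Delta$ for every $\varphi$ supported in $X$.

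Take nonzero $\alpha,\gamma\in C_c^\infty(\Delta)$ such that $\int\gamma=0$ and $\alpha$ has integral zero on every level set of $\psi$. If $\alpha$ is small, then
\[
\rho'(x,u)=\rho+\alpha(x)\gamma(Ax+\eps u)
\]
is a smooth positive density, and $L'\varphi=L\varphi+\eps^{-d}\gamma\int\alpha\varphi$. So $L'\varphi=L\varphi$ whenever $\varphi$ is a function of $\psi$ on $\Delta$. This applies to $\mu$, and inductively to every function
\[
\chi_m(\psi)L\bigl(\cdots\chi_1(\psi)L(\chi_0(\psi)\mu)\bigr).
\]
The integral of this function is $\E\prod_j\chi_j(z_j)$. Thus $\mu$ is stationary for both systems, and the observed laws agree. Both chains satisfy Doeblin's condition, so they are ergodic.

Any two measures $K(x,\cdot)$ and $K(\tilde x,\cdot)$ coincide on the intersection of their supports, and conjugacy preserves this property. It fails for $K'$ at points $x,\tilde x\in\Delta\subset S$ with $\alpha(x)\ne\alpha(\tilde x)$.
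\end{proof}

\section{Conclusions}\label{sec:concl}

Noise that acts in all directions destroys the submanifolds on which delay reconstruction usually relies. When the noise is small and has strongly convex bounded range, the boundary of the set of observable words takes their place. Under Hypothesis~\ref{hyp}, and for a generic noise density, one ergodic time series then determines the support of the stationary measure, its smooth structure and the full transition kernel on it.

Several questions remain open. Our proofs do not cover large amplitudes, degenerate noise, or scalar observables with critical points in the trapping region. In particular they complement, and do not contain, the finitely generated case of \cite{gl}. Extremal words are rare events, and we have given no convergence rate.

\end{document}
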